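# On the difficulty of finding the shortest Lehmann interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic Rayleigh–Ritz provides a one-parameter family of Lehmann inclusion intervals for the eigenvalues of a real symmetric matrix. We prove two lower bounds for the problem of finding the shortest one from a k-dimensional subspace. First, for k ≥ 3 and a dense set of rational Lanczos data, the best shift cannot be obtained exactly by finitely many arithmetic operations, radicals and eigenvalue problems of order less than k². For generic data, order k² suffices. Second, over general subspaces the largest number of locally shortest intervals lies between ⌊k²/4⌋ + 1 and 7k²/16 + O(k). In our examples each of these intervals attracts the shift relocation of Sleijpen and van den Eshof, and only one is optimal.

**Key words.** Lehmann intervals; harmonic Rayleigh–Ritz; refined Ritz; local minima; Galois group; hyperbolic polynomials

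**AMS subject classification.** 65F15, 12F10, 14P25

## 1 Introduction

An approximate eigenvalue of a real symmetric matrix A is most useful when it comes with an interval that is known to contain an eigenvalue. If only a k-dimensional subspace and the action of A on it are available, the best such interval with a prescribed end point σ is due to Lehmann [13]. Its other end point is a harmonic Ritz value with respect to the shift σ [15].

The length of this interval depends on the shift. Sleijpen and van den Eshof [18, Section 6] study the shift σ⁺ that makes it smallest, and their discussion raises two questions.

The first is whether σ⁺ has an explicit expression. Parlett [16, p. 218] notes that none is known, and in [18] its existence is judged unlikely. Abel's theorem does not settle this, since a useful expression could involve Ritz values, harmonic Ritz values and other solutions of small eigenvalue problems. In Section 4 we exclude all such expressions for k ≥ 3, even for Krylov subspaces. Besides arithmetic and radicals, an exact computation needs an eigenvalue problem of order k².

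The second question concerns the iteration proposed in [18], which repeatedly moves the shift to the boundary of a Bauer–Fike interval. It is introduced there as a way to reach an optimal interval, with a later caution that the starting shift matters. One might hope for at most one locally shortest interval per Ritz value. In Section 5 we construct subspaces with more than k²/4 of them, all attracting for this iteration. We also show that no subspace exceeds this count by more than an asymptotic factor 7/4.

Davies and Plum [4] use the function that we minimize to compute spectral enclosures, and relate it to Lehmann's bounds. It is the smallest singular value of a rectangular pencil. For such pencils Burke, Lewis and Overton [2] give a quadratic upper bound on the number of components of a sublevel set. Our stationarity condition is an eigenvector-dependent eigenvalue problem of the type linearized in [11], and we do not claim the count of k² solutions as new. Galois groups were used as obstructions in optimization by Bajaj [1], and computing them by monodromy is classical [7]. Section 5 adapts Hilbert's perturbation of a conic [10] and Petrovsky's use of the Euler–Jacobi formula [17]. To our knowledge, Theorems 4.1, 4.2, 5.1 and 5.2 are new.

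Section 2 fixes the notation, and Section 3 collects the properties needed for both questions.

## 2 Lehmann intervals

Let V ∈ ℝ^{n×k} have orthonormal columns spanning the subspace 𝒱. We call

$$T \equiv V^TAV,\qquad S\equiv V^TA^2V$$

the *data*. The eigenvalues θ₁, …, θ_k of T are the Ritz values. The matrix S − T² is positive semidefinite. Conversely, every symmetric pair with S − T² = BᵀB arises from

$$A=\begin{pmatrix}T&B^T\\ B&0\end{pmatrix},\qquad V=\begin{pmatrix}I\\0\end{pmatrix}.\tag{1}$$

After k Lanczos steps without breakdown, the data in the basis of Ritz vectors are

$$T=\operatorname{diag}(\theta_1,\dots,\theta_k),\qquad S=T^2+bb^T,\tag{2}$$

with distinct θ_i and nonzero b_i. All such *Lanczos data* occur. Indeed, an orthogonal change of basis makes T unreduced tridiagonal and b a multiple of e_k, and then 𝒱 in (1) is a Krylov subspace.

Define

$$\varphi(\xi)\equiv\min_{u\in\mathcal V,\ \|u\|_2=1}\|Au-\xi u\|_2^2=\lambda_{\min}(S-2\xi T+\xi^2I),\qquad \nu_\xi\equiv\sqrt{\varphi(\xi)}.$$

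The minimizing u is the refined Ritz vector. Suppose that 𝒱 contains no eigenvector, so that φ > 0. By [18, Theorem 4.1], the intervals between a shift and the first harmonic Ritz value to its right are precisely

$$[\xi-\nu_\xi,\ \xi+\nu_\xi],\qquad \xi\in\mathbb R,\tag{3}$$

and the associated harmonic Ritz vector is the refined Ritz vector for ξ.

We call (3) *locally shortest* if ξ is a local minimizer of φ. A global minimizer gives a shortest interval, whose end points are the best shifts σ⁺.

The function φ is piecewise analytic and nowhere locally constant, since the eigenvalues of S − 2ξT + ξ²I can be labeled analytically and all tend to infinity with |ξ|. Its local minima are therefore strict. In particular, any finite collection of them survives a small perturbation of the data.

The relocation step [18, (21)], applied with the first harmonic Ritz vector ũ to the right of σ, normalized, is

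$$\sigma\mapsto\Psi(\sigma)\equiv\rho-\|A\tilde u-\rho\tilde u\|_2,\qquad \rho\equiv\tilde u^TA\tilde u.\tag{4}$$

## 3 Some useful properties of the stationary points

In this section T and S may be complex symmetric. Put

$$f(\xi,\eta)\equiv\det(S-2\xi T+\eta I),\qquad D\equiv\partial_\xi+2\xi\,\partial_\eta,\qquad g\equiv Df.$$

A *stationary point* is a solution (ξ, η) ∈ ℂ² of f = g = 0. Its *value* is ξ² − η.

The leading forms of f and g are f_k = ∏(η − 2θ_iξ) and g_k = 2ξ ∂_η f_k. If the θ_i are distinct, these have no common zero other than the origin. Bézout's theorem then gives k² stationary points (ξ_i, η_i), counted with multiplicity. Let

$$P(w)\equiv\prod_{i=1}^{k^2}\bigl(w-(\xi_i^2-\eta_i)\bigr).$$

By Poisson's formula for resultants [3, Chapter 3, §3], each coefficient of P is a polynomial over ℚ in the data, divided by a power of the resultant of f_k and g_k.

We call the data *generic* if the θ_i are distinct and P has simple zeros. This condition is the nonvanishing of a polynomial in the data. Lemma 3.3 below shows that this polynomial is not identically zero, even on the family (2).

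The stationary points are related to the squared residual norm

$$\Phi(u)\equiv u^TSu-(u^TTu)^2\quad\text{on}\quad\{u\in\mathbb C^k: u^Tu=1\}.$$

We always identify u with −u.

**Lemma 3.1.** *Every critical point u of Φ gives a stationary point with ξ = uᵀTu and value Φ(u). For generic data the following hold.*

1. *This correspondence is a bijection.*
2. *At each stationary point the Jacobian determinant of (f, g) is J = −f_η Dg ≠ 0.*
3. *No nonzero polynomial of degree less than k vanishes at all stationary points.*

*Proof.* Write W = S − 2ξT + ηI. The Lagrange condition for u is Wu = 0 with ξ = uᵀTu, and it implies Φ(u) = ξ² − η. Whenever Wu = 0 and u ≠ 0, symmetry gives adj W = c uuᵀ, possibly with c = 0. Hence

$$f_\eta=c\,u^Tu,\qquad g=-2c\,u^T(T-\xi I)u.\tag{5}$$

This proves the first assertion.

For generic data the k² stationary points are distinct, so J ≠ 0 at each of them. Substituting f_ξ = −2ξf_η in J = f_ξg_η − f_ηg_ξ gives statement 2. In particular f_η ≠ 0, so the kernel of W is one-dimensional. By (5) it is spanned by a critical point of Φ, which gives statement 1.

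Finally, let q ≠ 0 have degree less than k. Since f and g are coprime, each irreducible factor of q divides f + cg for at most one c ∈ ℂ. For any remaining c, the polynomials q and f + cg have at most k(k − 1) common zeros. This gives statement 3. ∎

**Lemma 3.2.** *For real generic data, the eigenvalues φ = φ₁ < … < φ_k of S − 2ξT + ξ²I are simple for all real ξ. The real stationary points are the points (ξ, ξ² − φ_j(ξ)) with φ_j′(ξ) = 0, and at these φ_j″(ξ) ≠ 0.*

*Proof.* A multiple eigenvalue would give adj W = 0, hence a stationary point with f_η = 0. This contradicts Lemma 3.1. Differentiating f(ξ, ξ² − φ_j(ξ)) = 0 gives g = f_η φ_j′ along this curve. A second differentiation gives Dg = f_η φ_j″ where φ_j′ = 0. ∎

We now fix real θ₁, …, θ_k such that

$$\begin{gathered}\text{the numbers }|\theta_i-\theta_j|,\ i<j,\text{ are nonzero and distinct},\\ (\theta_j-\theta_i)^2+(\theta_l-\theta_i)(\theta_m-\theta_i)\ne0\quad\text{whenever } j,l,m\ne i.\end{gathered}\tag{6}$$

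These conditions exclude only a proper algebraic subset of ℝᵏ.

**Lemma 3.3.** *Assume (6), and consider the data (2) with b = te_i, t ∈ ℂ.*

1. *Except for finitely many nonzero t, the function Φ has k² nondegenerate critical points: the vectors e_l, and two vectors u_{lm}^± with support {l, m} for each pair l ≠ m.*
2. *At t = |θ_j − θ_i|, j ≠ i, all of these other than e_i and u_{ij}^± keep their supports and remain nondegenerate.*

*Moreover, the data (2) are generic for some b ∈ ℝᵏ.*

*Proof.* Put π_l(ξ) = (ξ − θ_l)² + t²δ_{li} and p_l = u_l². Since S is diagonal,

$$\Phi=\sum_l S_{ll}\,p_l-\Bigl(\sum_l\theta_lp_l\Bigr)^2,\qquad \sum_l p_l=1.$$

Near e_l we use the coordinates u_r, r ≠ l. There is no linear term, and the quadratic part of Φ is

$$\sum_{r\ne l}\bigl(\pi_r(\theta_l)-\pi_l(\theta_l)\bigr)u_r^2.\tag{7}$$

For l ≠ m, let ξ solve the linear equation π_l(ξ) = π_m(ξ), and write ξ = pθ_l + (1 − p)θ_m. Then p ∈ {0, 1} only if the coefficient of u_m² at e_l, or of u_l² at e_m, vanishes in (7). Otherwise we obtain two critical points

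$$u_{lm}^\pm=\sqrt p\,e_l\pm\sqrt{1-p}\,e_m .$$

In the coordinates p_l and u_r, r ≠ l, m, the quadratic part of Φ at these points is

$$-(\theta_l-\theta_m)^2(p_l-p)^2+\sum_{r\ne l,m}\bigl(\pi_r(\xi)-\pi_l(\xi)\bigr)u_r^2.\tag{8}$$

A coefficient in (7) vanishes only if t² = ±(θ_j − θ_i)² for some j ≠ i. With the plus sign it is the coefficient of u_j² at e_i. A coefficient in (8) vanishes only if three of the parabolas π_r meet in a point. One of the three must be π_i, and if the others are π_l and π_m, the condition is t² = −(θ_l − θ_i)(θ_m − θ_i).

This proves statement 1. By (6), the value t² = (θ_j − θ_i)² coincides with no other exceptional value, which proves statement 2.

For b = 0 the critical points are e_l and (e_l ± e_m)/√2. Take b = εc, where c has distinct positive entries. Up to O(ε⁴), the critical values are

$$\varepsilon^2c_l^2\qquad\text{and}\qquad \tfrac14(\theta_l-\theta_m)^2+\tfrac12\varepsilon^2(c_l\pm c_m)^2 .$$

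For small ε > 0 these are k² distinct zeros of P. ∎

## 4 Explicit expressions for the best shift

### 4.1 The Galois group

We treat the Ritz values as known, so that the cost of computing them plays no role.

**Theorem 4.1.** *Let k ≥ 2, and regard θ and b in (2) as indeterminates. The Galois group of P over ℚ(θ, b) is the full symmetric group on its k² zeros.*

*Proof.* Fix θ as in (6). Let U be the set of b ∈ ℂᵏ for which Φ has k² nondegenerate critical points. There can never be more, because nondegenerate critical points persist and generic b are dense. Thus U is open, and these points form a covering of U. Let G be the group of permutations induced by loops in U based at b = 0.

Fix i ≠ j and put d = |θ_j − θ_i|. We claim that G contains every permutation of {e_i, u_{ij}^+, u_{ij}^−} that fixes the other critical points.

Move from 0 to a point near de_i along b = te_i, with t complex and avoiding the exceptional values of Lemma 3.3. The supports of the critical points do not change along this path. By the same lemma, the other k² − 3 critical points are single-valued in a full neighborhood of de_i.

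In that neighborhood take b = te_i + se_j. Then Φ is even in each u_r, r ≠ i, j. A critical point of its restriction to

$$u=\cos(\beta/2)\,e_i+\sin(\beta/2)\,e_j$$

is therefore critical for Φ, with a block diagonal Hessian. For (β, t, s) near (0, d, 0), the block belonging to the u_r is nonsingular by (6) and (7). The restriction equals

$$\tfrac14d^2\sin^2\beta+\bigl(t\cos(\beta/2)+s\sin(\beta/2)\bigr)^2 .$$

The quantities a = t² − s² − d² and c = 2ts are local coordinates near (t, s) = (d, 0). In these coordinates the condition for a critical point is

$$d^2(\tan\beta-\sin\beta)+a\tan\beta=c.\tag{9}$$

Since tan β − sin β = β³/2 + O(β⁵), equation (9) has three roots near 0. For c = 0 they are β = 0 and the two roots of cos β = 1 + a/d². These represent e_i and u_{ij}^±, and a loop of a around 0 exchanges the last two. For a = 0, a loop of c around 0 permutes all three cyclically.

The parameters in a small polydisc for which the three roots are distinct form a connected set. The local monodromy group therefore contains a transposition and a 3-cycle, which proves the claim.

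As i and j vary, the resulting transpositions are the edges of a connected graph on all k² critical points. Hence G is the full symmetric group.

After moving the base point and the loops slightly, we may assume that they contain only generic data. They then permute the zeros of P as they permute the critical points. Analytic continuation along such a loop is an automorphism of the splitting field of P that fixes ℚ(θ, b). The theorem follows. ∎

### 4.2 The order of the required eigenvalue problem

We say that a number is *computable at order r* if it lies in the last field of a finite chain ℚ = K₀ ⊂ K₁ ⊂ … ⊂ K_s of the following kind. Each field is the splitting field, over its predecessor, of a polynomial of degree at most r or of a binomial wᵉ − a of any degree.

For rational data this covers every finite sequence of arithmetic operations, radicals, and standard or generalized eigenvalue problems of order at most r. Later steps may depend on the results of earlier ones.

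**Theorem 4.2.** *Let k ≥ 3. There is a set of rational Lanczos data (θ, b), dense in ℝ^{2k}, for which no end point, midpoint or length of any locally shortest Lehmann interval is computable at order k² − 1.*

*For all generic rational data, these numbers are computable at order k².*

*Proof.* Put N = k². Hilbert's irreducibility theorem [12, Chapter 9] states that the rational specializations at which a separable polynomial over ℚ(θ, b) stays separable and keeps its Galois group are dense in ℝ^{2k}. Take such a specialization with distinct θ_i and nonzero b_i. By Theorem 4.1, P has group S_N over ℚ.

Consider a chain at order N − 1, and let G_r be the group of P over K_r. We show by induction that G_r contains the alternating group A_N. The group G_{r+1} is normal in G_r, and G_r/G_{r+1} is a quotient of Gal(K_{r+1}/K_r). Since N ≥ 9, G_{r+1} either contains A_N or is trivial. In the second case Gal(K_{r+1}/K_r) would be nonsolvable and of order at least N!/2 > (N − 1)!. Neither kind of step allows this.

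Automorphisms of the algebraic closure permute the stationary points, and these have distinct values. The automorphisms that fix K_s therefore act transitively on the stationary points.

By Lemma 3.2, a locally shortest interval [ξ₀ − ν, ξ₀ + ν] gives the stationary point (ξ₀, ξ₀² − ν²). If σ is either end point, this stationary point is a zero of each of the polynomials

$$\xi-\xi_0,\qquad \xi^2-\eta-\nu^2,\qquad \eta-2\sigma\xi+\sigma^2 .$$

Suppose that ξ₀, ν or σ lies in K_s. By transitivity, the corresponding polynomial vanishes at all stationary points. Its degree is at most 2 < k, which contradicts Lemma 3.1.

For the second assertion, ν² is an eigenvalue of the companion matrix of P. For generic data ξ₀ is the only common zero of f(ξ, ξ² − ν²) and g(ξ, ξ² − ν²), so Euclid's algorithm gives ξ₀ ∈ ℚ(ν²). One square root then gives the end points. ∎

### 4.3 Discussion

For k = 2 the polynomial P is a quartic, so for generic data the best shift has an expression in radicals. For k ≥ 3, no finite combination of Rayleigh–Ritz, harmonic Rayleigh–Ritz and refined Rayleigh–Ritz computations on 𝒱, arithmetic and radicals returns σ⁺ on an open set of Lanczos data. In particular, for the data of Theorem 4.2 the iteration (4), started at a rational shift, never reaches σ⁺ in finitely many steps.

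These statements concern exact computation. They do not prevent fast approximation, and this leads to the question of where (4) can converge.

## 5 The number of locally shortest intervals

Let M(k) be the largest number of local minimizers of φ, over all real symmetric matrices and all k-dimensional subspaces. If T and S commute, φ is the minimum of k parabolas and has at most k local minimizers. In general there can be many more.

### 5.1 A condition for attraction

**Lemma 5.1.** *Suppose that the data are real and generic and that φ > 0. Then the left end point of every locally shortest interval is an attracting fixed point of (4).*

*Proof.* Let ρ and r be the Rayleigh quotient and the residual of the refined Ritz vector for ξ. Then φ′ = 2(ξ − ρ) and φ = ‖r‖₂² + (ξ − ρ)². By (3) and (4),

$$\sigma=\xi-\sqrt\varphi,\qquad \Psi=\xi-\tfrac12\varphi'-\sqrt{\varphi-\tfrac14\varphi'^2}.$$

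At a local minimizer we obtain Ψ = σ, dσ/dξ = 1 and dΨ/dσ = 1 − φ″/2. Lemma 3.2 gives φ″ > 0, and the concavity of φ − ξ² gives φ″ ≤ 2. Hence 0 ≤ dΨ/dσ < 1. ∎

### 5.2 A lower bound

We first construct the determinant and then recover the matrices from the following result.

**Proposition 5.1 (Helton, Vinnikov [9]; Lewis, Parrilo, Ramana [14]).** *Let F be a real form of degree k in three variables with F(o) ≠ 0. Suppose that t ↦ F(v + to) has only real zeros for every v ∈ ℝ³. Then F(v) = F(o) det H(v), where H is a linear map into the real symmetric k by k matrices and H(o) = I.*

**Theorem 5.1.** *For every k ≥ 2 there are a real symmetric matrix of order 2k and a k-dimensional subspace with at least ⌊k²/4⌋ + 1 locally shortest Lehmann intervals. Their lengths are distinct, and each of them is the limit of the relocation (4) for a nonempty open set of starting shifts.*

The function φ takes any one value at most 2k times. The construction therefore places the minima in about k/2 groups, with depths of different orders of magnitude.

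*Proof.* Write k = 2m + e with e ∈ {0, 1}.

*Step 1: the polynomial.* For v = (x, h, z) put Q(v) = hz − x². In the plane h + z = 2 we have Q = 1 − x² − (h − 1)², so Q = 0 defines an ellipse Γ with center o = (0, 1, 1). Its points are

$$p(\xi)=\frac{2}{1+\xi^2}(\xi,\xi^2,1)\quad(\xi\in\mathbb R),\qquad p(\infty)=(0,2,0).$$

We parametrize the ray from o through p ∈ Γ by

$$v(p,y)=o+\sqrt{1-y}\,(p-o),\qquad y\le1,$$

so that Q(v(p, y)) = y.

For j = 1, …, m choose a set E_j ⊂ ℝ consisting of e + 2j disjoint compact intervals of positive length. For j ≥ 2 we require that one of these intervals contains all of E_{j−1} in its interior. Define

$$C_0=(h+z)^e,\qquad C_j=\prod_{[a,b]\text{ an interval of }E_j}\bigl(h-(a+b)x+ab\,z\bigr).$$

At p(ξ) a factor of C_j equals 2(ξ − a)(ξ − b)/(1 + ξ²). Thus C_j(p(ξ)) is negative in the interior of E_j and positive outside E_j, also at ξ = ∞. For small δ > 0 consider the form of degree k

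$$F=\sum_{j=0}^m\delta^{j(j+1)}C_j\,Q^{m-j}.\tag{10}$$

If |y| = δ^κ, the exponents of δ in terms i and i − 1 of (10) differ by 2i − κ. For fixed κ with 2j < κ < 2j + 2, term j therefore has the smallest exponent. As δ → 0,

$$F(v(p,y))=\delta^{j(j+1)}y^{m-j}\bigl(C_j(p)+o(1)\bigr),\qquad y=\pm\delta^\kappa,\tag{11}$$

uniformly in p ∈ Γ. Similarly,

$$F(v(p,y))=y^m\bigl(2^e+O(\delta)\bigr)>0\qquad\text{for }\delta\le y\le1.\tag{12}$$

*Step 2: all zeros are real.* The C_j have disjoint zero sets on Γ, and C₀ has no zeros there. At a zero of C_j with j < m we have C_{j−1} > 0 > C_{j+1}. By compactness there is a γ > 0 with the following property. At each p ∈ Γ at most one of the numbers C_j(p) is *small*, meaning less than γ in modulus. If C_j(p) is small, then j ≥ 1, and either j = m or C_{j−1}(p) > 0 > C_{j+1}(p).

Put y_j = δ^{2j+1} and apply (11) to the function y ↦ F(v(p, y)).

- If neither C_{j−1}(p) nor C_j(p) is small, it changes sign on one of (y_j, y_{j−1}) and (−y_{j−1}, −y_j). This gives one zero for the index j.
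- If C_j(p) is small and j < m, it changes sign on both (y_{j+1}, y_{j−1}) and (−y_{j−1}, −y_{j+1}). This gives two zeros for the indices j and j + 1.
- If C_m(p) is small, it changes sign on (−y_{m−1}, y_{m−1}). This gives one zero for the index m.

The intervals used are disjoint. Hence, for small δ, every ray contains at least m zeros with |y| < δ.

Every line through o in the plane h + z = 2 now contains at least 2m ≥ k − 1 distinct real zeros of F. Nonreal zeros come in pairs, so F splits into real linear factors on every two-dimensional subspace containing o. Proposition 5.1 gives F = F(o) det H.

*Step 3: the first zero on a ray.* Let y*(p) be the largest zero of y ↦ F(v(p, y)). By Step 2 and (12), |y*(p)| < δ. Since H(o) = I, the matrix H(v(p, y)) is positive definite for y > y*(p). At y*(p) it is singular and positive semidefinite.

For fixed p and small δ we have

$$\begin{aligned}y^*(p)&>\delta^{2j+1/2}&&\text{if }C_j(p)<0,\\ y^*(p)&<\delta^{2j+1}&&\text{if }C_0(p),\dots,C_j(p)>0.\end{aligned}\tag{13}$$

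The first line follows from (11) and (12). For the second, let δ^{2j+1} ≤ y ≤ δ. Terms 0, …, j of (10) are then positive, and each term i > j is O(δ^{(i−j)²}) times term j. So F is positive in this range, and (12) covers the larger y.

On the ray through p(∞), all terms of (10) are nonnegative for 0 ≤ y ≤ δ, and the last is positive. Hence y*(p(∞)) < 0, and H(0, 1, 0) is positive definite. After a congruence, which preserves definiteness, we may write

$$H(x,h,z)=hI-2xT+zS_0 .$$

Let ψ(ξ) = λ_min(S₀ − 2ξT + ξ²I). Fix ξ₀ ∈ ℝ, and put p = p(ξ₀) and (x, h, z) = v(p, y*(p)). As δ → 0 we have z → 2/(1 + ξ₀²) and x/z → ξ₀. Since H(x, h, z) is singular and positive semidefinite,

$$\psi(x/z)=\frac{x^2}{z^2}-\frac hz=-\frac{y^*(p)}{z^2}.\tag{14}$$

*Step 4: the minima.* Call an interval of E_j *free* if j = 1 or if it does not contain E_{j−1}. The free intervals are pairwise disjoint, and their number is

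$$1+\sum_{j=1}^m(e+2j-1)=1+em+m^2=1+\lfloor k^2/4\rfloor .$$

For each free interval of E_j choose an interior point ξ⁰. Choose also points ξ⁻, ξ⁺ ∉ E_j just to its left and right, such that all the intervals [ξ⁻, ξ⁺] are disjoint.

By (13) and (14), there are positive constants c₁, c₂ such that ψ < −c₁δ^{2j+1/2} at a point tending to ξ⁰, while ψ > −c₂δ^{2j+1} at points tending to ξ⁻ and ξ⁺. For small δ, ψ has a local minimizer between the last two points. This gives one for each free interval.

Finally, take S = S₀ + cI with c so large that S − T² is positive definite. Then φ = ψ + c. A small perturbation makes the data generic and preserves both this definiteness and the minima. Equation (1) provides A and 𝒱. The lengths are distinct because P has simple zeros, and Lemma 5.1 gives the attraction. ∎

The locally shortest intervals can outnumber the Ritz values already for k = 3.

**Example 5.1.** Let

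$$\omega(\xi)=(\xi^2-1)^2+\frac{\gamma(\xi-2)}{(\xi-2)^2+\gamma^2}.$$

As γ ↓ 0, its values at

$$-2,\ -1,\ 0,\ 1,\ 2-\sqrt\gamma,\ 2-\gamma,\ 2+\gamma,\ 2+\sqrt\gamma,\ 3$$

tend to 9, 0, 1, 0, 9, 8.5, 9.5, 9, 64. Fix γ so small that these values alternately fall and rise.

The linear form L = h − 4x + (4 + γ²)z is positive on and inside Γ. The product ω(ξ)L(ξ, ξ², 1) is a monic sextic, so it equals C(ξ, ξ², 1) for a cubic form C with C(0, 1, 0) = 1. Take F = LQ + δC.

On every ray the first zero is y*(p) = −δC(p)/L(p) + O(δ²), which is negative at p(∞). As in Steps 2 and 3 we obtain matrices T and S₀, now of order 3. By (14), ψ = δω(ξ₀) + O(δ²) at a point tending to any given ξ₀. The nine values above then force four local minimizers, so M(3) ≥ 4.

### 5.3 An upper bound

Bézout's theorem alone allows about k²/2 minimizers. A sign argument shows that for large k this number is not attained.

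**Theorem 5.2.** *For k ≥ 2,*

$$\Bigl\lfloor\frac{k^2}4\Bigr\rfloor+1\le M(k)\le\min\Bigl\{\frac{k^2-k+2}{2},\ \frac{7k^2+2k+8}{16}\Bigr\}.$$

*Moreover, M(2) = 2 and M(3) = 4.*

*Proof.* The lower bound is Theorem 5.1. Since local minima survive perturbation, we may prove the upper bounds for generic data.

Let X be the set of real stationary points that belong to φ₁ = φ. By Lemma 3.2 they are alternately minima and maxima, beginning and ending with a minimum. So φ has (|X| + 1)/2 local minimizers. Each of φ₂, …, φ_k also has a minimum, whence |X| ≤ k² − k + 1. This is the first bound, and for k = 2 it implies the second.

Now let k ≥ 3. The Euler–Jacobi formula [6, Chapter 5, §2] states the following: if two plane curves of degree k meet in k² distinct affine points, then the sum of R/J over these points is zero for every polynomial R of degree at most 2k − 3.

Put d = ⌊(k − 3)/2⌋ and take R = q²Dg with deg q ≤ d. Since deg Dg ≤ k and J = −f_η Dg, we obtain

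$$\sum_{i=1}^{k^2}\frac{q(\xi_i,\eta_i)^2}{f_\eta(\xi_i,\eta_i)}=0.\tag{15}$$

At a point of X, η is the largest zero of the monic polynomial f(ξ, ·), and this zero is simple. Thus f_η > 0 on X.

Suppose that k² − |X| < (d + 1)(d + 2)/2. The stationary points outside X are closed under conjugation, so vanishing at all of them imposes at most k² − |X| real linear conditions. Some real q ≠ 0 of degree at most d satisfies these conditions. By (15) it vanishes on X as well, contrary to Lemma 3.1. Therefore

$$k^2-|X|\ge\tfrac12(d+1)(d+2)\ge\tfrac18k(k-2),$$

which gives the second bound. The values of M(2) and M(3) follow from the first bound, Theorem 5.1 and Example 5.1. ∎

### 5.4 Discussion

For k ≥ 8, the iteration (4) in Theorem 5.1 has more attracting fixed points than A has eigenvalues. For k ≥ 4, one start from each of the k harmonic Ritz vectors of an initial shift cannot find all locally shortest intervals.

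The theorem gives no lower bound on the differences between their lengths. The intervals also overlap heavily. Each of them contains a Ritz value, because S − T² is positive semidefinite, so at most k are pairwise disjoint.

Two questions remain open. We have not determined the asymptotic constant between 1/4 and 7/16. Also, in contrast to Section 4, the examples of Theorem 5.1 have S − T² of full rank, and we do not know whether Lanczos data can have more than k locally shortest intervals. Extensions to the other forms of Lehmann's bounds discussed in [5, 8] have not been considered here.
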